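# The Price of Geometry in Compositional Entropic Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCENT (Wei et al., 2026) minimizes an average of $n$ Log-E-Exp losses. It keeps one normalizer per loss and updates it by a stochastic proximal mirror step, with the mirror map $e^{-\nu}$ chosen to match the objective. We determine how much can be gained from a different mirror map or different step sizes. Let the scores lie in an interval of length $\Delta$, and let $\chi$ be the condition number of the mirror map on that interval. For every regular mirror map, optimally tuned constant step sizes need $\Omega(n\chi/\epsilon^2)$ iterations, already for one-dimensional problems with affine scores and bounded relative noise. For small $\epsilon$ this is tight up to a factor $\Delta^3$. Thus the rate $n/\epsilon^2$ of SCENT cannot be improved within its framework, and its worst-case constant is $e^{\Delta}$ up to polynomial factors. The Euclidean proximal step has only a polynomial constant. A second lower bound shows that the exponential gap persists under a broad class of step-size schedules, and when the two updates share a sample, as they do in practice.

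## 1. Introduction

Compositional entropic risk minimization (CERM) is the problem

$$
\min_{w\in\mathcal W}F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=\log \mathbb E_{\zeta\sim\mathbb P_i}e^{s_i(w;\zeta)}. \tag{1}
$$

We call $i$ an anchor and $s_i$ its score. In extreme classification an anchor is a training example and $\zeta$ is a class. In partial AUC maximization an anchor is a positive example and $\zeta$ is a negative one.

The logarithm makes mini-batch gradients biased. It can be removed by introducing a normalizer $\nu_i$ for each anchor, since

$$
1+F_i(w)=\min_{\nu_i}\ \mathbb E\big[e^{s_i(w;\zeta)-\nu_i}+\nu_i\big]. \tag{2}
$$

Wei et al. (2026) update $\nu_i$ by stochastic proximal mirror descent (SPMD) with the mirror map $\varphi(\nu)=e^{-\nu}$, and update $w$ by projected SGD. Their method, SCENT, needs $O(n/\epsilon^2)$ iterations on convex problems, with a constant that depends on variances along the trajectory. To support the choice of $\varphi$, they compare upper bounds for one anchor and fixed $w$. There the exponential map avoids an exponential constant that appears in their bound for Euclidean updates.

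This leaves two questions. Can another mirror map, or other step sizes, improve on $n/\epsilon^2$? Does the advantage of the exponential map survive when there are several anchors and $w$ moves? For the algorithm and step sizes of their main theorem, both answers are negative in the worst case.

Write $\chi=\max\varphi''/\min\varphi''$ over the range of the scores, so that $\chi=e^\Delta$ for SCENT and $\chi=1$ for the Euclidean map. Write $\kappa$ for the second-order moment ratio of $e^{s_i}$. Our contributions are the following.

- We prove that every regular mirror map needs $\Omega(n\chi/\epsilon^2)$ iterations, for all constant step sizes (Theorem 4.3). For SCENT this is $\Omega(ne^\Delta/\epsilon^2)$, on instances with $\kappa\le5/4$.
- We treat the variant in which both updates use the same sample, allowing step-size schedules with a monotone ratio. SCENT then needs $\Omega(ne^\Delta/\epsilon)$ iterations. Every regular mirror map needs $\Omega(n\kappa/\epsilon^2)$ when $e^\Delta\ge\kappa/\epsilon$ (Theorem 4.5).
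- We prove upper bounds for both variants and every mirror map (Theorem 3.4). They match the first lower bound up to $\Delta^3$. The Euclidean map matches the bound $n\kappa/\epsilon^2$ up to $\Delta^2$.

## 2. Related Works

**Solving the min-min formulation.** The identity (2) goes back to Ben-Tal and Teboulle (1986). Fagan and Iyengar (2018) apply a Euclidean proximal step to both variables for softmax regression. The closest work is Wei et al. (2026), whose algorithm we study. Their convergence theorem uses independent samples in the two updates, whereas their experiments share samples. Their lower bound $\Omega(\kappa/\epsilon)$ concerns a single normalizer at fixed $w$.

**Lower bounds for compositional optimization.** Zhang and Lan (2020) prove lower bounds for nested convex problems. For $n$ coupled components, Wang and Yang (2025) prove $\Omega(n/\epsilon^2)$ for a class of first-order schemes when the outer function is nonsmooth. For a smooth outer function, their bound is of order $n/\epsilon$ and concerns strongly convex problems. These constructions use convex outer functions, so they do not apply to the logarithm. To our knowledge, no earlier lower bound compares mirror maps for (2).

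**Stability and lower bounds.** Chen, Jin and Yu (2018) derive convergence lower bounds from algorithmic stability. Section 4.2 follows this principle, using a coupling of two runs as in Hardt, Recht and Singer (2016). The norm in which we prove stability is suggested by the observation of Crandall and Tartar (1980) that order-preserving maps which conserve a sum are nonexpansive in $\ell_1$.

**Other methods.** Gladin et al. (2025) replace the exponential in (2) by a softplus. For smooth scores, Iashchinskaia and Gladin (2026) prove an $O(T^{-1/2})$ rate for this method, with constants polynomial in the score range. Tyurin et al. (2026, Table 35) also report an oracle complexity bound for CERM. Under smoothness, multilevel Monte Carlo attains $\widetilde O(\epsilon^{-2})$ with no dependence on $n$ (Hu, Chen and He, 2021). Our lower bounds are therefore statements about the SPMD framework, and our upper bounds serve to show how tight they are.

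**Table 1.** Iteration complexity, up to constants, for fixed gradient and diameter bounds. The first three rows assume constant step sizes, $\kappa=2$ and $\epsilon\le e^{-\Delta}$. The lower bounds in the last two rows assume $e^\Delta\ge\kappa/\epsilon$.

| Samples | Mirror map | Lower bound | Upper bound |
|---|---|---|---|
| independent | any regular | $n\chi/\epsilon^2$ | $n\chi\Delta^3/\epsilon^2$ |
| independent | $e^{-\nu}$ (SCENT) | $ne^\Delta/\epsilon^2$ | $ne^\Delta\Delta^3/\epsilon^2$ |
| independent | $\nu^2/2$ | $n/\epsilon^2$ | $n\Delta^3/\epsilon^2$ |
| shared | $e^{-\nu}$ (SCENT) | $ne^\Delta/\epsilon$ | $n\kappa e^\Delta\Delta^2/\epsilon^2$ |
| shared | any regular | $n\kappa/\epsilon^2$ | $n\kappa\chi\Delta^2/\epsilon^2$ |
| shared | $\nu^2/2$ | $n\kappa/\epsilon^2$ | $n\kappa\Delta^2/\epsilon^2$ |

## 3. SPMD with a General Mirror Map and its Convergence Analysis

**Assumption 3.1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $D$. For all $i$, $\zeta$ and $w\in\mathcal W$:

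1. $s_i(\cdot;\zeta)$ is convex and differentiable, and $\|\nabla s_i(w;\zeta)\|\le G$;
2. $s_i(w;\zeta)\in[0,\Delta]$;
3. $\mathbb E\, e^{2(s_i(w;\zeta)-F_i(w))}\le\kappa$.

A *mirror map* is a function $\varphi\in C^2[0,\Delta]$ with $\varphi''>0$. Let $D_\varphi$ be its Bregman divergence, and put

$$
\lambda=\min\varphi'',\qquad \Lambda=\max\varphi'',\qquad \chi=\Lambda/\lambda .
$$

We call $\varphi$ *$M$-regular* if $\log\varphi''$ is $M$-Lipschitz. Both $e^{-\nu}$ and $\nu^2/2$ are $1$-regular, and every $C^3$ mirror map is regular for some $M$. Taking the range of the scores to start at $0$ loses nothing, since for SCENT a common shift only rescales the dual step size.

> **Algorithm 1.** Start from $w_1=0$ and $\nu_0\in[0,\Delta]^n$. For $t=1,\dots,T$:
>
> 1. Draw an anchor $i=i_t$ uniformly, and draw $\zeta_t,\zeta_t'\sim\mathbb P_i$.
> 2. Set $\nu_{i,t}=\arg\min_\nu\{e^{s_i(w_t;\zeta_t)-\nu}+\nu+D_\varphi(\nu,\nu_{i,t-1})/\alpha_t\}$. Leave the other normalizers unchanged.
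> 3. Set $w_{t+1}=\Pi_{\mathcal W}\big[w_t-\eta_t\,e^{s_i(w_t;\zeta_t')-\nu_{i,t}}\nabla s_i(w_t;\zeta_t')\big]$.

In the *independent variant*, $\zeta_t$ and $\zeta'_t$ are independent. In the *shared variant*, $\zeta_t'=\zeta_t$. The independent variant with $\varphi=e^{-\nu}$ is SCENT with batch size one.

Step 2 maps an old normalizer $\nu$ and a score $s$ to the unique $\hat\nu$ satisfying

$$
\varphi'(\hat\nu)-\varphi'(\nu)=\alpha(r-1),\qquad r:=e^{s-\hat\nu}. \tag{3}
$$

We call $r$ the weight of the sample. The solution lies between $\nu$ and $s$. Hence a normalizer never leaves an interval that contains its initial value and all scores of its anchor.

The next lemma compares two such updates. Proofs for this section are in Appendix A.

**Lemma 3.2.** Apply (3) with the same $\alpha$ to $(\nu^+,s^+)$ and $(\nu^-,s^-)$. Let $H=\varphi'(\nu^+)-\varphi'(\nu^-)$ and $\hat H=\varphi'(\hat\nu^+)-\varphi'(\hat\nu^-)$. Then

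$$
r^+-r^-=k\Big(s^+-s^--\frac HA\Big),\qquad \hat H=\Big(1-\frac{\alpha k}{A}\Big)H+\alpha k(s^+-s^-)=A(\hat\nu^+-\hat\nu^-).
$$

Here $A$ is a value of $\varphi''$ between $\hat\nu^-$ and $\hat\nu^+$, and $k=(1/\bar r+\alpha/A)^{-1}$ for some $\bar r$ between $r^-$ and $r^+$. In particular, $0<k\le\min\{\bar r,A/\alpha\}$.

### 3.1. Convergence Analysis

Let the step sizes be constant, and let $\bar w_T=\frac1T\sum_{t=1}^Tw_t$. For a comparator $v\in\mathcal W$, define

$$
V_t=\frac{\|w_{t+1}-v\|^2}{2\eta}+\frac1\alpha\sum_{i=1}^nD_\varphi\big(F_i(v),\nu_{i,t}\big).
$$

At iteration $t$, with $i=i_t$, write

$$
q=e^{s_i(w_t;\zeta_t)-F_i(w_t)},\qquad \rho=e^{F_i(w_t)-\nu_{i,t}},\qquad u=\nu_{i,t}-F_i(v).
$$

Thus $r=q\rho$. Given the past and $i$, we have $\mathbb Eq=1$ and $\mathbb Eq^2\le\kappa$. The function $\psi(\rho)=(\rho-1)\log\rho\ge0$ measures the error of the normalizer.

**Lemma 3.3.** In the independent variant,

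$$
\mathbb E_{\zeta_t'}[V_t-V_{t-1}]\le F_i(v)-F_i(w_t)+(q-1)\rho u-\psi(\rho)+\tfrac12\eta\kappa G^2\rho^2 .
$$

**Theorem 3.4.** Let Assumption 3.1 hold. For every mirror map and every $\nu_0\in[0,\Delta]^n$, we have $\mathbb EF(\bar w_T)-\min F\le\epsilon$ in each of the following cases, where $c$ and $C$ are absolute constants.

**(a)** The variant is independent, $\epsilon\le e^{-\Delta}$, and

$$
\alpha=\frac{c\lambda\epsilon}{\kappa(1+\Delta)},\qquad \eta=\frac{c\epsilon}{\kappa G^2},\qquad T\ge\frac{C\kappa\,\big(G^2D^2+n\chi(1+\Delta)^3\big)}{\epsilon^2}.
$$

**(b)** The variant is shared, and

$$
\alpha=\frac{\lambda\epsilon}{2\kappa},\qquad \eta=\frac{\alpha}{4\Lambda G^2},\qquad T\ge\frac{2\kappa\chi\,(4G^2D^2+n\Delta^2)}{\epsilon^2}.
$$

**Remark:** The mirror map enters both iteration bounds only through $\chi$. The next section shows that this dependence is real.

## 4. Lower Bounds

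Let $\mathcal C(n,\Delta,\kappa)$ be the class of instances satisfying Assumption 3.1 with $G=2$ and $D=6$. We give the algorithm the exact initial normalizers $\nu_{i,0}=F_i(0)$, so the lower bounds are not caused by a poor start.

Algorithm 1 *solves the class to accuracy $\epsilon$* if its output has expected objective gap at most $\epsilon$ on every instance. The step sizes may depend on $\varphi,n,\Delta,\kappa,\epsilon$ and $T$, but not on the instance.

From now on $\varphi$ is $M$-regular, and $c,C,\epsilon_0$ are positive constants that depend only on $M$ unless stated otherwise. All our instances are one-dimensional with affine scores. Anchors not assigned to a group have score $0$, and drawing one changes nothing.

### 4.1. Independent Samples

Proofs for this subsection are in Appendix B. We first rule out large primal steps.

**Lemma 4.1.** Let $n\ge2$, $\Delta\ge8$ and $\epsilon\le\epsilon_0$. If either variant solves $\mathcal C(n,\Delta,\kappa)$ to accuracy $\epsilon$ with constant step sizes and output $\bar w_T$, then $\eta\le C\epsilon$.

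The hard instance has two groups of anchors that make conflicting demands on $\alpha$. Let $[\ell_R,\ell_R+8]$ and $[\ell_Q,\ell_Q+8]$ be subintervals of $[0,\Delta]$ containing a minimizer and a maximizer of $\varphi''$, respectively. Take $\mathcal W=[0,6]$, a parameter $\tau\in(0,1/3]$, and groups $\mathcal R,\mathcal Q$ of $m=\lfloor n/2\rfloor$ anchors each. Their scores are

$$
s_i(w;\xi)=\begin{cases}\ell_R+1+w+\log\xi,& i\in\mathcal R,\\ \ell_Q+8-(1+\tau)w,& i\in\mathcal Q,\end{cases}\qquad \xi\sim\mathrm{Unif}\{\tfrac12,\tfrac32\}. \tag{4}
$$

The moment ratio is at most $5/4$. With $\theta=m/n\ge1/3$, the objective gap is $\theta\tau(6-w)$, so the algorithm must move from $0$ to near $6$.

Informally, noise in the normalizers of $\mathcal R$ pushes $w$ toward $0$ with a force of order $\alpha/\lambda$, which must not exceed the slope $\tau$. Meanwhile $w$ cannot run ahead of the normalizers of $\mathcal Q$, which advance by about $\tau\alpha/\Lambda$ per visit. Each of them therefore needs about $\chi/\tau^2$ visits.

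To prove this, we apply Lemma 3.3 with the *worst* point $v=0$ as comparator. The correlation term $(q-1)\rho u$, which the upper bound treats as an error, then has a useful sign.

**Lemma 4.2.** Let $\gamma=\alpha/(\alpha+\lambda)$. There are constants $C_1\ge c_1>0$, depending only on $M$, such that on instance (4) with $v=0$, whenever $i_t\in\mathcal R$,

$$
\mathbb E_{\zeta_t}\big[(q-1)\rho u-\psi(\rho)\big]\le\gamma\,\big(C_1\mathbf 1\{w_t<5\}-c_1\big).
$$

**Theorem 4.3.** Let $n\ge2$, $\Delta\ge8$, $\kappa\ge5/4$ and $\epsilon\le\epsilon_0$. Suppose the independent variant solves $\mathcal C(n,\Delta,\kappa)$ to accuracy $\epsilon$ with constant step sizes $\alpha,\eta>0$ and output $\bar w_T$. Then

$$
T\ge c\,\frac{n\chi}{\epsilon^2}.
$$

**Remark:** No restriction is placed on $\alpha$, $\eta$ or their ratio. The theorem therefore covers every tuning allowed by Theorem 3.6 of Wei et al. (2026).

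### 4.2. Shared Samples and Step-size Schedules

With a shared sample, the bias used above is absent, so we need a different obstruction. We construct two instances that have opposite minimizers and differ only in a rare score. We then show that each rare sample has little influence on the run. Proofs are in Appendix C.

We allow all deterministic positive step sizes that satisfy the following condition.

> **(S)** We have $\eta_t\le1$, and $\alpha_t/\eta_t$ is monotone in $t$. For the independent variant only, also $\alpha_t\le K\lambda$ for a constant $K$.

This includes $\eta_t\propto\alpha_t$ with a non-monotone sequence $\alpha_t$. It also includes a constant dual step with a decaying primal step. For SCENT, $\alpha_t\le K\lambda$ is the condition $\alpha_t\le K\min_ie^{-\nu_{i,t-1}}$ of Wei et al., imposed over the whole class. Constants in this subsection may also depend on $K$, and in the bounds for the shared variant we set $K=0$.

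Let $[\ell,\ell+1]\subset[0,\Delta]$ contain a maximizer of $\varphi''$. Let $J=[j,j+L]\subset[0,\Delta]$ with $L\ge2$, and put $\Lambda_J=\max_J\varphi''$. Let $\kappa\ge2$. For a constant $b\in(0,1/4]$ to be chosen, define $\tau$, $h$ and $p$ by

$$
\tau=\frac{80\epsilon}b,\qquad h=\min\Big\{\frac{e^L}4,\frac{\kappa}{64\tau}\Big\},\qquad \frac{ph}{1-p}=\tau .
$$

We take $\epsilon$ small enough that $\tau\le1/32$. Then $h\ge1$ and $p\le\tau/h\le1/32$.

Take $\mathcal W=[0,1]$ and three groups of $\lfloor n/3\rfloor$ anchors each. The instances $+$ and $-$ have scores

$$
s_i^\pm(w)=\begin{cases}
\ell+w/4,& i\in\mathcal P,\\
\ell+1-\big(\tfrac14+b(1-\tfrac32\tau)\big)w,& i\in\mathcal Q,\\
j+bw,& i\in\mathcal R,\ \text{with probability }1-p\ \text{(common)},\\
j+\log h_\pm,& i\in\mathcal R,\ \text{with probability }p\ \text{(rare)},
\end{cases} \tag{5}
$$

where $h_-=h$ and $h_+=4h$. Let $a_i$ be the slope of anchor $i$ on samples that are not rare.

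Run the algorithm on both instances with the same anchors and the same common or rare labels. Define

$$
x_t=\mathbb E|w_t^+-w_t^-|,\qquad y_t=\frac1{n\Lambda}\sum_i|a_i|\,\mathbb E\big|\varphi'(\nu_{i,t}^+)-\varphi'(\nu_{i,t}^-)\big|,\qquad \mu_t=\frac{\alpha_t}{\eta_tn\Lambda}.
$$

**Lemma 4.4.** Under (S), we have $x_1=0$ and $y_0\le b$. Moreover, there is a constant $C_2\ge1$, independent of $b$, such that for all $t\ge1$,

$$
\mu_t(x_{t+1}-x_t)+y_t-y_{t-1}\le\iota:=\frac{(1+K)p\Lambda_J}{n\Lambda}, \tag{6}
$$

$$
x_{t+1}\le C_2\Big(b+\max_{0\le s<t}y_s\Big). \tag{7}
$$

Inequality (6) says that only rare samples increase a weighted $\ell_1$ distance between the runs. Inequality (7) says that the primal iterates cannot separate until the normalizers do.

**Theorem 4.5.** Let $n\ge3$, $\Delta\ge2$, $\kappa\ge2$ and $\epsilon\le\epsilon_0$. Suppose either variant solves $\mathcal C(n,\Delta,\kappa)$ to accuracy $\epsilon$ with step sizes satisfying (S). The output may be any fixed convex combination of $w_1,\dots,w_{T+1}$. Then

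$$
T\ge c\,\frac n\epsilon\,\max\Big\{\chi,\ \min\Big\{e^\Delta,\frac\kappa\epsilon\Big\}\Big\}.
$$

**Remark:** One rare sample is enough to identify the instance in (5). The proof shows that Algorithm 1 needs on the order of $n\Lambda/\Lambda_J$ of them.

### 4.3. Comparison of the Exponential and Euclidean Maps

Let $T_{\rm ind}(\varphi)$ and $T_{\rm sh}(\varphi)$ be the least $T$ for which some constant step sizes, with output $\bar w_T$, solve $\mathcal C(n,\Delta,\kappa)$ to accuracy $\epsilon$ in the respective variant. By Lemma 4.1, successful constant step sizes for the shared variant satisfy (S). Theorems 3.4, 4.3 and 4.5 now give the following.

**Corollary 4.6.** Let $n\ge3$, $\Delta\ge8$, $\kappa\ge2$ and $\epsilon\le\epsilon_0$.

**(a)** If $\kappa=2$ and $\epsilon\le e^{-\Delta}$, then

$$
c\,\frac{n\chi}{\epsilon^2}\le T_{\rm ind}(\varphi)\le C\,\frac{n\chi\Delta^3}{\epsilon^2},\qquad\text{and in particular}\qquad \frac{T_{\rm ind}(e^{-\nu})}{T_{\rm ind}(\nu^2/2)}\ge\frac{c\,e^\Delta}{\Delta^3}.
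$$

**(b)** We have $T_{\rm sh}(e^{-\nu})\ge cne^\Delta/\epsilon$, whereas $T_{\rm sh}(\nu^2/2)\le Cn\kappa\Delta^2/\epsilon^2$.

**(c)** If $e^\Delta\ge\kappa/\epsilon$, then $T_{\rm sh}(\varphi)\ge cn\kappa/\epsilon^2$. In this regime, no $M$-regular map improves on the Euclidean one by more than a factor $C\Delta^2$.

**Remark:** These results are consistent with the theorems of Wei et al. For one anchor and fixed $w$, the step size can be tuned to the single level at which the normalizer settles. With several anchors, one step size must serve all levels, and the variation of $\varphi''$ between levels becomes a cost.

## 5. Conclusion and Discussion

For independent samples, constant step sizes, bounded $\kappa$ and small $\epsilon$, we have determined the worst-case complexity of SPMD for every regular mirror map. It is $n\chi/\epsilon^2$, up to a polynomial in the score range. The rate of SCENT is thus tight in $n$ and $\epsilon$, and its mirror map is exponentially slower than the Euclidean one. Sharing the sample, or using a schedule that satisfies (S), does not remove the exponential factor.

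Our lower bounds concern batch size one, exact initial normalizers and a projected SGD step for $w$. They do not cover momentum, or dual step sizes that depend on the anchor or its state, as in SOX (Wang and Yang, 2022). For the shared variant with fixed $\Delta$ and $\epsilon\to0$, we leave a gap between $1/\epsilon$ and $1/\epsilon^2$. The exact powers of $\Delta$ also remain open.

## References

- Asi, H. and Duchi, J. C. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019.
- Ben-Tal, A. and Teboulle, M. Expected utility, penalty functions, and duality in stochastic nonlinear programming. *Management Science*, 1986.
- Chen, Y., Jin, C., and Yu, B. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 1980.
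- Fagan, F. and Iyengar, G. Unbiased scalable softmax optimization. arXiv:1803.08577, 2018.
- Gladin, E., Kroshnin, A., Zhu, J.-J., and Dvurechensky, P. Improved stochastic optimization of LogSumExp. arXiv:2509.24894, 2025.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- Hu, Y., Chen, X., and He, N. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- Iashchinskaia, E. and Gladin, E. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120, 2026.
- Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- Wang, B. and Yang, T. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.
- Wang, B. and Yang, T. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*, 2025.
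- Wei, X., Zhou, L., Wang, B., Lin, C.-J., and Yang, T. A geometry-aware efficient algorithm for compositional entropic risk minimization. *ICML*, 2026. arXiv:2602.02877.
- Zhang, Z. and Lan, G. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

## Appendix A. Proofs of Results in Section 3

**Proof of Lemma 3.2.** The mean value theorem gives

$$
\hat H=A(\hat\nu^+-\hat\nu^-),\qquad r^+-r^-=\bar r\,(s^+-s^--\hat H/A).
$$

By (3), $\hat H=H+\alpha(r^+-r^-)$. Solving these linear equations for $r^+-r^-$ and $\hat H$ gives the claim. ∎

In the rest of this appendix, fix an iteration and write $i=i_t$, $w=w_t$, $\nu=\nu_{i,t-1}$ and $\hat\nu=\nu_{i,t}$. Let $z$ be the stochastic gradient in Step 3. The three-point identity for $D_\varphi$, equation (3) and nonexpansiveness of the projection give

$$
V_t-V_{t-1}\le(r-1)u-\frac{D_\varphi(\hat\nu,\nu)}\alpha+\langle z,v-w\rangle+\frac\eta2\|z\|^2. \tag{8}
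$$

**Proof of Lemma 3.3.** Let $q'=e^{s_i(w;\zeta')-F_i(w)}$, so that $z=\rho q'\nabla s_i(w;\zeta')$. Then $\mathbb E_{\zeta'}\|z\|^2\le\kappa G^2\rho^2$. Convexity of the score, followed by Jensen's inequality under the density $q'$, gives

$$
\mathbb E_{\zeta'}\langle z,v-w\rangle\le\rho\,\mathbb E\big[q'(s_i(v;\zeta')-s_i(w;\zeta'))\big]\le\rho\,(F_i(v)-F_i(w)).
$$

Now $F_i(w)-F_i(v)=u+\log\rho$, and

$$
(q\rho-1)u-\rho(u+\log\rho)=(q-1)\rho u-(u+\log\rho)-\psi(\rho).
$$

Substitute into (8) and drop the divergence term. ∎

**Proof of Theorem 3.4.** Take $v$ to be a minimizer of $F$, and put $\beta=\alpha/\lambda$. We show in each case that, given the past and $i$,

$$
\mathbb E[V_t-V_{t-1}]\le F_i(v)-F_i(w)+\epsilon/2. \tag{9}
$$

Summing (9) and using convexity of $F$ bounds the expected gap by $V_0/T+\epsilon/2$. Both claims then follow from

$$
V_0\le\frac{D^2}{2\eta}+\frac{n\chi\Delta^2}{2\beta}.
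$$

*(a)* We adapt the correlation and self-bounding estimates of Wei et al. (2026, Lemmas 3.5 and 4.2). Since $\beta\le e^{-\Delta}$, equation (3) gives $|\hat\nu-\nu|\le\beta|r-1|\le1$.

Let $\rho_0$ and $u_0$ be the values of $\rho$ and $u$ with $\nu$ in place of $\hat\nu$. They do not depend on $\zeta_t$, and $\rho/\rho_0\in[1/e,e]$. Between $\nu$ and $\hat\nu$, the function $x\mapsto e^{F_i(w)-x}(x-F_i(v))$ has derivative at most $e(1+\Delta)\rho_0$ in absolute value. Hence, for an absolute constant $C'$,

$$
\begin{aligned}
\mathbb E[(q-1)\rho u]&=\mathbb E[(q-1)(\rho u-\rho_0u_0)]\\
&\le e(1+\Delta)\rho_0\,\beta\,\mathbb E\big[|q-1|(1+eq\rho_0)\big]\\
&\le e(1+\Delta)\beta\rho_0(2+e\kappa\rho_0)\\
&\le C'\beta\kappa(1+\Delta)\,\mathbb E[1+\rho^2].
\end{aligned}
$$

For small enough $c$, this term and the last term in Lemma 3.3 together contribute at most $\frac\epsilon{20}\mathbb E[1+\rho^2]$.

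For $0<\rho\le e^\Delta$ we have $1+\rho^2\le10+2e^\Delta\psi(\rho)$. This is immediate for $\rho\le3$, and it follows from $\psi(\rho)\ge2\rho/3$ for $\rho\ge3$. Since $\epsilon e^\Delta\le1$, the contribution is at most $\epsilon/2+\mathbb E\psi(\rho)$. Lemma 3.3 now gives (9).

*(b)* As in analyses of stochastic proximal point methods (Asi and Duchi, 2019), we use the divergence term to absorb the noise. Write $D_\varphi(\hat\nu,\nu)=\int_\nu^{\hat\nu}(\varphi'(x)-\varphi'(\nu))\,dx$. Using $\lambda\le\varphi''\le\Lambda$ and (3), we obtain

$$
\frac{D_\varphi(\hat\nu,\nu)}\alpha\ge\frac{\alpha(r-1)^2}{2\Lambda},\qquad \frac{D_\varphi(\hat\nu,\nu)}\alpha\ge\frac{(\hat\nu-\nu)^2}{2\beta}.
$$

The choice of $\eta$ gives $\frac\eta2\|z\|^2\le\frac\alpha{4\Lambda}((r-1)^2+1)$. Using half of each inequality above,

$$
\frac\eta2\|z\|^2-\frac{D_\varphi(\hat\nu,\nu)}\alpha\le\frac\beta4-\frac{(\hat\nu-\nu)^2}{4\beta}.
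$$

Let $q_*=e^{s_i(v;\zeta_t)-F_i(v)}$, which has mean one. Convexity of the score gives

$$
(r-1)u+\langle z,v-w\rangle\le r\log(q_*/r)-u\le q_*+F_i(v)-(r+\hat\nu).
$$

Finally, $r=qe^{F_i(w)-\hat\nu}\ge q(1+F_i(w)-\hat\nu)$. Minimizing a quadratic in $\hat\nu-\nu$ yields

$$
r+\hat\nu+\frac{(\hat\nu-\nu)^2}{4\beta}\ge q\,(1+F_i(w)-\nu)+\nu-\beta(q-1)^2.
$$

The right side has mean at least $1+F_i(w)-\beta(\kappa-1)$. Substituting the last three displays into (8) gives

$$
\mathbb E[V_t-V_{t-1}]\le F_i(v)-F_i(w)+\beta\kappa,
$$

which is (9). ∎

## Appendix B. Proofs of Results in Section 4.1

**Proof of Lemma 4.1.** Take $\mathcal W=[0,6]$. We must have $T\ge2$, because the output $w_1=0$ fails when every score is $6-w$.

Give $\lfloor n/2\rfloor$ anchors the score $w$, and equally many the score $3-w/2$. The scores are deterministic, so the two variants coincide. The objective gap at $w$ is at least $w/6$.

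Weights in the second group are at least $e^{-3}$. That group is drawn with probability at least $1/3$, and then $w_{t+1}\ge\min\{6,e^{-3}\eta/2\}$. So the expected gap of $\bar w_T$ is at least $\frac1{36}\min\{6,e^{-3}\eta/2\}$. For $\epsilon<1/6$ this forces $\eta\le72e^3\epsilon$. ∎

On instance (4), every score, every $F_i(w)$ and every normalizer stays in the interval of length $8$ assigned to its group. Thus $r,\rho\in[e^{-8},e^8]$. By regularity, $\varphi''\in[\lambda,e^{8M}\lambda]$ on the interval of $\mathcal R$, and $\varphi''\in[e^{-8M}\Lambda,\Lambda]$ on the interval of $\mathcal Q$.

**Proof of Lemma 4.2.** Put $w=w_t$. Here $q=\xi$, $u\in[-1,7]$ and $\rho=e^{w-u}$. Use the subscript $+$ for $\xi=3/2$ and $-$ for $\xi=1/2$. Lemma 3.2 with $H=0$ gives

$$
u_+-u_-=\frac{\alpha\log3}{\alpha+A/\bar r}\in[c\gamma,C\gamma].
$$

With $g(u)=ue^{-u}$, the expectation to be bounded is

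$$
\Gamma=\tfrac14e^w\big(g(u_+)-g(u_-)\big)-\tfrac12\big(\psi(\rho_+)+\psi(\rho_-)\big).
$$

Since $g'$ is bounded on $[-1,7]$, we always have $\Gamma\le C\gamma$. It remains to show that $\Gamma\le-c\gamma$ when $w\ge5$.

Suppose first that $u_-\ge2$. Then $g'(u)=(1-u)e^{-u}\le-e^{-7}$ on $[u_-,u_+]$, so $\Gamma\le-c\gamma$.

Suppose instead that $u_-<2$. Then $\rho_->e^{w-2}\ge e^3$, and

$$
e^wg(u_+)\le e^{w-1}\le e\rho_-,\qquad -e^wg(u_-)=-\rho_-u_-\le\rho_-,\qquad \psi(\rho_-)\ge3(\rho_--1).
$$

Therefore

$$
\Gamma\le\frac{e+1}4\rho_--\frac32(\rho_--1)\le\frac{3-\rho_-}2\le-1\le-\gamma .
$$

None of the constants depends on $\tau$. ∎

**Proof of Theorem 4.3.** Use instance (4) with $\tau=6C_1\epsilon/c_1$, which is at most $1/3$ for small $\epsilon_0$. By Lemma 4.1, $\eta\le C\tau$.

*Step 1: most iterates are near the minimizer.* Let $\pi_t=\Pr(w_t<5)$ and $\bar\pi=\frac1T\sum_t\pi_t$. Since the objective is affine,

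$$
\epsilon\ge\theta\tau\,\mathbb E[6-\bar w_T]\ge\tau\bar\pi/3,\qquad\text{so}\qquad \bar\pi\le\frac{c_1}{2C_1}\le\frac12. \tag{10}
$$

*Step 2: the dual step size is small.* Take $v=0$, so that $V_0=0$ and $F(v)-F(w_t)\le3\tau$. Let $\Psi_t=\mathbb E[\psi(\rho)\mid i_t\in\mathcal Q]$. Lemmas 3.3 and 4.2, applied with the moment ratio $5/4$ of this instance, give

$$
\mathbb E[V_t-V_{t-1}]\le C\tau-\theta\Psi_t+\theta\gamma(C_1\pi_t-c_1). \tag{11}
$$

Sum over $t$, and use $V_T\ge0$ together with (10). This yields

$$
\frac1T\sum_{t=1}^T\Psi_t+\frac{c_1\gamma}2\le C\tau. \tag{12}
$$

For small $\epsilon_0$ it follows that $\gamma\le1/2$, and so

$$
\alpha=\frac{\lambda\gamma}{1-\gamma}\le C\tau\lambda .
$$

Since $\gamma\le C\tau$, each increment in (11) is at most $C\tau$. Hence $\mathbb EV_t\le CT\tau$ for all $t\le T$.

*Step 3: the normalizers of $\mathcal Q$ hold the iterates back.* If $i_t=i\in\mathcal Q$, then $\log\rho=-(1+\tau)w_t-(\nu_{i,t}-\nu_{i,0})$. Consequently

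$$
w_t^2\le3(\log\rho)^2+3(\nu_{i,t}-\nu_{i,t-1})^2+3(\nu_{i,t-1}-\nu_{i,0})^2.
$$

The first square is at most $e^8\psi(\rho)$. By (3), the second is at most $(C\alpha/\Lambda)^2\le C\tau$.

For the third, condition on $i_t\in\mathcal Q$. This leaves the law of the past unchanged, and $i_t$ is then uniform on $\mathcal Q$ and independent of the past. So the third square has mean

$$
\frac1m\sum_{i\in\mathcal Q}\mathbb E(\nu_{i,t-1}-\nu_{i,0})^2\le\frac{2e^{8M}\alpha}{m\Lambda}\,\mathbb EV_{t-1}\le\frac{CT\tau^2}{n\chi}.
$$

Averaging over $t$ and using (10) and (12), we obtain

$$
\frac{25}2\le\frac1T\sum_{t=1}^T\mathbb Ew_t^2\le C\tau+\frac{CT\tau^2}{n\chi}.
$$

For small $\epsilon_0$, the first term on the right is at most $1$. Thus $T\ge cn\chi/\tau^2$, and $\tau$ is a constant multiple of $\epsilon$. ∎

## Appendix C. Proofs of Results in Section 4.2

**Proof of Lemma 4.4.** Both runs start at $0$, so $x_1=0$. The initial normalizers differ only on $\mathcal R$, where the difference is $\log\frac{1+4\tau}{1+\tau}\le1$. Hence $y_0\le b$.

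Anchors in $\mathcal P\cup\mathcal Q$ have $\frac14\le|a_i|\le\frac12$. Their normalizers stay in the range of their scores, so their weights lie in $[\frac12,2]$. On that range, $\varphi''\in[e^{-M}\Lambda,\Lambda]$. The normalizers of $\mathcal R$ stay in $J$, so a common sample has weight at most $e^b\le2$.

Fix an iteration with anchor $i$, and drop the index $t$ from the step sizes. Write

$$
a=a_i,\qquad \delta=w_t^+-w_t^-,\qquad \hat\delta=w_{t+1}^+-w_{t+1}^-,
$$

and let $H,\hat H$ be as in Lemma 3.2. Call the iteration *exceptional* if $\zeta_t$ or $\zeta'_t$ is rare, and *ordinary* otherwise. It is exceptional with probability at most $2p$.

*Proof of (6).* In an ordinary iteration the two variants coincide, and $s^+-s^-=a\delta$. Since $\eta a^2k\le\frac12$ and $\alpha k\le A$, Lemma 3.2 and nonexpansiveness of the projection give

$$
\begin{aligned}
|\hat\delta|&\le(1-\eta a^2k)|\delta|+\frac{\eta|a|k}A|H|,\\
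|\hat H|&\le\Big(1-\frac{\alpha k}A\Big)|H|+\alpha k|a||\delta|.
\end{aligned}\tag{13}
$$

Multiply the first line by $\alpha/\eta$ and the second by $|a|$, and add. All terms containing $k$ cancel, leaving

$$
\frac\alpha\eta|\hat\delta|+|a||\hat H|\le\frac\alpha\eta|\delta|+|a||H|. \tag{14}
$$

In an exceptional iteration, $a=b$ and $|s^+-s^-|\le\log4\le2$. Since $\alpha k\le A\le\Lambda_J$, Lemma 3.2 gives $|\hat H|\le|H|+2\Lambda_J$.

In the shared variant the gradient then vanishes, so $\hat\delta=\delta$. In the independent variant both stochastic gradients lie in $[0,2b]$, so $|\hat\delta|\le|\delta|+2b\eta$, and also $\alpha\le K\Lambda_J$.

In either variant, the left side of (14) exceeds the right side by at most $2b(1+K)\Lambda_J$. Taking expectations, using $b\le1/4$ and dividing by $n\Lambda$ proves (6).

*Proof of (7).* Let $\omega=\eta/(1+\alpha/\Lambda)\in(0,1]$.

For $i\in\mathcal P\cup\mathcal Q$, the formula for $k$ gives $c\omega\le\eta k\le2\omega$. By (13),

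$$
|\hat\delta|\le(1-c\omega)|\delta|+C\omega\,|a||H|/\Lambda .
$$

For $i\in\mathcal R$ in an ordinary iteration, we combine the bound $2b$ on the gradients with (13) and $k/A\le1/\alpha$. This gives

$$
|\hat\delta|-|\delta|\le\eta b\min\{2,|H|/\alpha\}\le\omega b\,(2+|H|/\Lambda).
$$

In an exceptional iteration, $|\hat\delta|-|\delta|$ is zero in the shared variant. In the independent variant it is at most $2b\eta\le2(1+K)b\omega$.

The anchor is uniform and independent of the past, and it lies in $\mathcal P\cup\mathcal Q$ with probability at least $2/5$. Therefore

$$
x_{t+1}\le(1-c\omega)x_t+C\omega\,(b+y_{t-1}),
$$

with constants $c\le1\le C$ that do not depend on $b$ or $t$. Induction from $x_1=0$ gives (7) with $C_2=C/c$. ∎

**Proof of Theorem 4.5.** Choose $b=1/(36C_2)$.

*Step 1: both instances belong to the class.* The scores lie in $[0,\Delta]$, because $\log(4h)\le L$. For $i\in\mathcal R$, the moment ratio is at most

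$$
\frac{(1-p)e^{2bw}+16ph^2}{(1-p)^2e^{2bw}}\le\frac{1+16\tau h}{1-p}\le\frac{32}{31}\Big(1+\frac\kappa4\Big)\le\kappa .
$$

*Step 2: the runs must separate.* Put $\tau_-=\tau$, $\tau_+=4\tau$ and $\theta=\lfloor n/3\rfloor/n\ge1/5$. The two objectives have derivatives

$$
F_\pm'(w)=\theta b\Big(\frac{3\tau}2-\frac{\tau_\pm}{e^{bw}+\tau_\pm}\Big).
$$

The denominator lies in $[1,2]$. Hence $F_-'\ge\theta b\tau/2\ge8\epsilon$ and $F_+'\le-8\epsilon$ on $[0,1]$.

Accuracy $\epsilon$ thus forces the expected output to be at most $1/8$ on instance $-$, and at least $7/8$ on instance $+$. The output is a fixed convex combination of the iterates, so

$$
\max_{t\le T+1}x_t\ge3/4. \tag{15}
$$

*Step 3: separation requires $T\iota>b$.* Suppose that $T\iota\le b$, and let $Y_t=\max_{0\le s\le t}y_s$. Summing (6) by parts gives

$$
y_t\le2b+\sum_{s=2}^t(\mu_s-\mu_{s-1})x_s. \tag{16}
$$

If $\mu_t$ is nonincreasing, then $Y_T\le2b$, and (7) gives $x_t\le3C_2b$ for all $t\le T+1$.

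If $\mu_t$ is nondecreasing, let $t_0$ be the number of indices $t\le T$ with $\mu_t\le1/(2C_2)$. By (7) and (16),

$$
Y_{t_0}\le2b+\tfrac12(b+Y_{t_0}).
$$

Hence $Y_{t_0}\le5b$, and $x_t\le6C_2b$ for $t\le t_0+1$.

For $t>t_0$, divide (6) by $\mu_t$ to get

$$
x_{t+1}+\frac{y_t}{\mu_t}\le x_t+\frac{y_{t-1}}{\mu_t}+2C_2\iota .
$$

Since $1/\mu_t$ is nonincreasing and less than $2C_2$ on this range, summing gives

$$
x_{t+1}\le x_{t_0+1}+2C_2\,y_{t_0}+2C_2T\iota\le18C_2b.
$$

In both cases $x_t\le18C_2b=1/2$ for all $t\le T+1$, which contradicts (15).

*Step 4: choice of $J$.* We have shown that $T>b/\iota$. Since $p\le\tau/h$, and $\tau$ is a constant multiple of $\epsilon$,

$$
T\ge c\,\frac{nh}{\tau}\cdot\frac\Lambda{\Lambda_J}\ge c\,\frac n\epsilon\,\min\Big\{e^L,\frac\kappa\epsilon\Big\}\frac\Lambda{\Lambda_J}.
$$

Taking $J=[0,\Delta]$ gives $T\ge c\,(n/\epsilon)\min\{e^\Delta,\kappa/\epsilon\}$. Taking $J$ of length $2$ containing a minimizer of $\varphi''$ gives $\Lambda_J\le e^{2M}\lambda$, and hence $T\ge cn\chi/\epsilon$. ∎
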